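\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Why Linear Datamodels Exist and Transfer:\\ Harmonic Analysis of Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
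\maketitle

\begin{abstract}
A linear datamodel predicts the result of retraining by a linear function of the training set. Saunshi, Gupta, Braverman and Arora proposed noise stability as the reason such predictions work, and asked for a theory of stability across sampling rates. We address both questions for regularized empirical risk minimization with arbitrary nonconvex losses, on any fixed dataset. Take two such learners, with possibly different architectures and sampling rates, and train them on partially correlated random subsets. Up to an explicit memorization term, we prove: (a) Their held-out losses are never negatively correlated overall, and the correlation is \emph{polynomially equivalent to the inner product of their linear datamodels}. Higher-order interactions cannot carry it alone. (b) In particular, any constant amount of noise stability gives a linear datamodel explaining a constant fraction of the variance, and trained models stay correlated across sampling rates exactly when their linear datamodels overlap. (c) For bounded losses, the typical error of adding up individual influences is at most linear in the group size. The main tool is a new dimension-free inequality for random contractions of two tensors.
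\end{abstract}

\section{Introduction}

Data attribution asks how the behavior of a trained model depends on the examples it saw. Influence functions \cite{KL} answer by differentiating the minimizer of the training objective, which requires smoothness and an invertible Hessian. Datamodels \cite{IPELM} retrain on many random subsets and regress the outcome on the indicator vector of the subset. These regressions predict well. They also \emph{transfer}: attributions computed for one model say something about another \cite{KEM}.

Saunshi et al.\ \cite{SGBA} identified the optimal linear datamodel with the first Fourier level of the retraining function, and showed that nearly perfect noise stability implies a good linear fit. That argument has two limits. First, moderate stability implies nothing for a general function: a product of two centered bits is noise stable and has no linear part. Second, it concerns a single sampling rate $p$. In their conclusion they observe that a trained model should not change much between $p=0.5$ and $p=0.6$, and ask for a mathematical account of this.

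Both issues lead to one question. \emph{If something about retraining survives a change of sample, of sampling rate or of architecture, must it be visible in the linear datamodels?} We prove that it must, for learners that minimize their training objective and do not memorize much. We keep the minimization assumption behind influence functions, and drop convexity, differentiability and uniqueness of the minimizer.

\subsection{Conceptual framework (risk minimizers)}\label{sec:frame}

Fix a pool of $N$ examples. A training set is a vector $x\in\{0,1\}^N$, and $x\sim\B_p$ includes each example independently with probability $p\in(0,1)$. A \emph{risk minimizer} returns
\[
w(x)\in\argmin_{w}\ \sum_i x_i\ell_i(w)+\Omega(w).
\]
The hypothesis space, the real-valued losses $\ell_i$ and the regularizer $\Omega$ are arbitrary. They may depend on a random seed, over which we average, assuming finite means. Gibbs posteriors are included: take $w$ to be a distribution and $\Omega$ a relative entropy.

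Let $f_j(x)$ be the loss $\ell_j(w(x))$. The \emph{held-out loss} and the \emph{memorization} \cite{FZ} of example $j$ are
\[
g_j(x)=f_j(x|_{j\to0}),\qquad m_j(x)=f_j(x|_{j\to0})-f_j(x|_{j\to1}).
\]
Thus $g_j$ treats $j$ as a test point, and is the function that a datamodel predicts. The total variance and the \emph{memorization ratio} are
\begin{equation}\label{eq:mu}
\V=\sum_j\Var g_j,\qquad \mathrm{mem}=(1+\ln N)\,\frac{\sum_j\E m_j^2}{\V}.
\end{equation}
We assume $\V>0$. Our results are the following.
\begin{enumerate}
\item The matrix of pairwise interactions is close to positive semidefinite, even after conditioning on a noisy copy of the training set (Section~\ref{sec:psd}).
\item When $\mathrm{mem}$ is small, the correlation between two risk minimizers is bounded above and below by powers of the overlap of their linear datamodels (Theorem~\ref{thm:main}). This is the main result.
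\item The exponential bound on the non-additivity of group influence in \cite{SGBA} can be replaced by a linear one, on average over test points (Section~\ref{sec:group}).
\end{enumerate}

\subsection{Other related work}

Classical guarantees for linear approximations of retraining use smoothness and curvature \cite{GSLJB,KATL}. Gunn \cite{Gunn} predicts deletions under a stability assumption on the derivatives of the training algorithm. The residual estimator of \cite{SGBA} has a nearly optimal counterpart in \cite{BT} and is used for verification in \cite{KPN}; these results measure the quality of a linear fit without explaining it. Approximate symmetry between training and test influence was observed in \cite{Ko}.

The model for our theorem is the theory of \emph{monotone} Boolean functions. Talagrand \cite{Tal} bounded their correlation from below by the inner product of their influence vectors. Benjamini, Kalai and Schramm \cite{BKS} showed that small influences force noise sensitivity, and Keller and Kindler \cite{KK} made that relation polynomial. Those proofs use that the first derivatives are nonnegative numbers. Held-out losses are not monotone, and what we have is approximate positivity of a matrix of second derivatives.

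In Gaussian space, positivity of Hessians gives Hu's correlation inequality for convex functions \cite{Hu}, which De, Nadimpalli and Servedio \cite{DNS} made quantitative. Our \emph{lower} bound follows their interpolation idea once Section~\ref{sec:psd} is in place. The \emph{upper} bound needs a different argument. Noise sensitivity of an optimizer is known in probability as disorder chaos \cite{Cha,Eld}. On the cube convexity alone is no restriction, since every function on the vertices has a convex extension. Small memorization is what restores its force.

\section{Harmonic analysis and risk minimization}\label{sec:psd}

\subsection{Preliminaries}

We follow \cite{OD}. Put $\sigma=\sqrt{p(1-p)}$, $\phi_i=(x_i-p)/\sigma$ and $\phi_S=\prod_{i\in S}\phi_i$. The $\phi_S$ are orthonormal under $\B_p$, and we write $u=\sum_S\widehat u(S)\phi_S$. The discrete derivative $D_iu=u(x|_{i\to1})-u(x|_{i\to0})$ sends $\phi_S$ to $\sigma^{-1}\phi_{S\setminus i}$ if $i\in S$, and to zero otherwise. The noise operator $T_t$ multiplies $\phi_S$ by $t^{|S|}$. For $t\in[0,1]$, $T_tu(x)$ is the mean of $u$ under the product distribution with biases $(1-t)p+tx_i$.

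For matrices, $\|\cdot\|_F$ is the Frobenius norm, $\ip\cdot\cdot$ its inner product, and $\|\cdot\|_*$ the sum of singular values. For a random matrix, $\|M\|_2=(\E\|M\|_F^2)^{1/2}$. A symmetric matrix splits into positive and negative parts as $M=M_+-M_-$. Constants $C,c>0$ depend only on the sampling rates and may change between lines.

By \cite{SGBA}, the best linear datamodel for $g_j$ has coefficients $\Theta_{ji}=\E D_ig_j$. Together these datamodels explain the fraction
\[
R^2=\sigma^2\|\Theta\|_F^2/\V
\]
of the total variance.

\subsection{Held-out losses are almost a gradient}

Let $F(x)$ be the optimal value of the training objective. Using $w(x)$ as a candidate for another training set $y$ gives
\begin{equation}\label{eq:erm}
F(y)\le F(x)+\ip{f(x)}{y-x}\qquad\text{for all }x,y\in\{0,1\}^N.
\end{equation}
This is the only property of the learner that we use.

\begin{proposition}\label{prop:grad}
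Let $v_j=D_jF$. Then $0\le g_j-v_j\le m_j$ and $|f_j-v_j|\le m_j$.
\end{proposition}
\begin{proof}
Apply \eqref{eq:erm} in both directions along an edge of the cube. This gives $f_j(x|_{j\to1})\le v_j(x)\le f_j(x|_{j\to0})$.
\end{proof}

\subsection{Pairwise interactions are almost positive semidefinite}

Define $H_{ij}(x)=-D_iD_jF(x)$. This matrix is symmetric, and its diagonal is zero.

\begin{theorem}[Approximate positivity]\label{thm:psd}
If $\mathrm{mem}\le\mu$ with $\mu\in(0,1]$, then for every $t\in[0,1)$,
\[
\|(T_tH)_-\|_2\le C(1-t)^{-2}\mu^{1/3}\sqrt\V .
\]
\end{theorem}

To test $H$ against a subspace, we build a pair of training sets with the same distribution whose difference is concentrated along that subspace. Inequality \eqref{eq:erm} then gives the right sign, at a cost of $m_j$ for each example that changes. The details are in Appendix~\ref{app:psd}.

\section{Stability and transfer of linear datamodels}\label{sec:main}

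Consider two risk minimizers on the same pool, with sampling rates $p$ and $p'$. Primes mark the quantities of the second learner, whose Fourier coefficients are taken under $\B_{p'}$. Their \emph{cross spectrum} is
\[
c_k=\frac1{\sqrt{\V\V'}}\sum_j\sum_{|S|=k}\widehat{g_j}(S)\,\widehat{g'_j}(S)\quad(k\ge1),\qquad\text{so that}\quad\sum_k|c_k|\le1.
\]
Its first term is the \emph{overlap} of the two linear datamodels:
\[
\alpha=c_1=R\,R'\cos(\Theta,\Theta').
\]
Call $x\sim\B_p$ and $x'\sim\B_{p'}$ \emph{$\rho$-correlated} if the pairs $(x_i,x_i')$ are independent and each has correlation $\rho$. By orthogonality, the held-out losses then have correlation
\[
\frac1{\sqrt{\V\V'}}\sum_j\Cov\big(g_j(x),g'_j(x')\big)=\sum_{k\ge1}\rho^kc_k=:h(\rho).
\]

\begin{theorem}[Linear datamodels govern correlation]\label{thm:main}
Suppose both memorization ratios are at most $\mu\in(0,1]$. There are $C,c>0$, depending only on $p$ and $p'$, such that:
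\begin{enumerate}
\item[(a)] $\alpha\ge-C\mu^{1/3}$, and $|c_k|\le C^k(|\alpha|+\mu)^c$ for every $k\ge1$.
\item[(b)] For $\rho$-correlated training sets with $0<\rho<1$,
\[
\frac{\rho}{4}\max(\alpha,0)^2-\frac{C\mu^{1/12}}{1-\rho}\ \le\ h(\rho)\ \le\ C\,(|\alpha|+\mu)^{c(1-\rho)} .
\]
\end{enumerate}
\end{theorem}

The size of the pool enters only through the logarithm in \eqref{eq:mu}. The number of parameters does not enter. The proof is in Appendix~\ref{app:main}.

\subsection{When do linear datamodels exist and transfer?}

Inverting the upper bound, and using $\alpha\ge|\alpha|-C\mu^{1/3}$, gives the following.

\begin{corollary}\label{cor:main}
If $h(\rho)\ge\delta>0$, then $\alpha\ge(\delta/C)^{C/(1-\rho)}-C\mu^{1/3}$.
\end{corollary}

We spell out three cases, with $\delta$ and $\rho$ fixed and $\mu$ small.

\paragraph{Noise stability.} Take the same learner twice, with $p=p'$. Then $\alpha=R^2$, and $h$ is the centered, normalized noise stability. Any constant amount of stability gives a linear datamodel that explains a constant fraction of the variance. If the linear datamodel explains a vanishing fraction, then by part (a) so does every polynomial datamodel of bounded degree.

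\paragraph{Stability over $p$.} Take the same learner at rates $p<p'$, and obtain $x'$ by adding random examples to $x$. Then $\rho^2=p(1-p')/(p'(1-p))$, which is $2/3$ for the rates $0.5$ and $0.6$. If the held-out losses keep correlation $\delta$, then $R$, $R'$ and $\cos(\Theta,\Theta')$ are all at least a fixed power of $\delta/C$, up to the memorization term. The lower bound in (b) gives the converse. So stability of the trained model over $p$ and stability of its linear datamodel over $p$ are equivalent.

\paragraph{Proxy models.} Take two different learners. Up to memorization, they cannot respond to the data in opposite ways overall. If they are $\delta$-correlated, then one rescaling of the first learner's linear datamodel explains a fraction $R'^2\cos^2(\Theta,\Theta')\ge\alpha^2$ of the second learner's variance.

The next two examples show that the memorization ratio can be small for a discontinuous learner, and that it cannot be omitted.

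\begin{example}[Majority vote]
Take a pool with balanced labels $y_i=\pm1$, hypotheses $w=\pm1$, and the zero-one loss. Then $\Var g_j\to1/4$. The value $m_j\in\{0,1\}$ is nonzero only if the vote is within one of a tie. Hence $\mathrm{mem}=O(N^{-1/2}\ln N)$.
\end{example}

\begin{example}[Memorization allows anything]
Given any $F$, set $f_j=D_jF+K(1-2x_j)$. Inequality \eqref{eq:erm} holds for large $K$. It is realized by the risk minimizer with $w\in\{0,1\}^N$, $\ell_j(w)=f_j(w)$ and $\Omega(w)=F(w)-\ip{f(w)}w$, which returns $w(x)=x$. For $p=p'$, $F=\phi_1\phi_2\phi_3$ and $F'=\pm F$, we get $\alpha=0$ and $h(\rho)=\pm\rho^2$.
\end{example}

\subsection{Why does the first level control all the others?}

Suppose $\alpha\approx0$. For \emph{independent} training sets, the smoothed matrices $T_tH$ and $T_tH'$ have expected inner product close to zero. Since both are nearly positive semidefinite, their product is then small. It remains to show that two polynomials whose Hessians annihilate each other at independent points are uncorrelated.

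Let $A,A'$ be real tensors of the same shape, with $r\ge2$ indices, called legs. For legs $a\ne b$, contract every other leg of $A$ with its own independent standard Gaussian vector. This leaves a random matrix $M_{ab}$, with rows indexed by $a$ and columns by $b$. Define $M'_{ab}$ from $A'$ in the same way, using fresh Gaussians.

\begin{theorem}[Tensor contraction inequality]\label{thm:tensor}
For an absolute constant $C$,
\[
|\ip A{A'}|\le C^r\max_{a\ne b}\ \E\|M_{ab}^\top M'_{ab}\|_* .
\]
\end{theorem}

The maximum over legs is needed. Let $A=A'$ be an isometry from legs $b,c$ to leg $a$, scaled to unit norm. If leg $c$ is large, independent copies of $M_{ab}$ have nearly orthogonal column spaces. The statement was suggested by two known facts. Random measurement of the other legs leaves an amount of entanglement given by a minimum cut \cite{SVW}. Also, every symmetric submodular function has a pair whose minimum cut isolates one of its members \cite{Que}. The proof uses neither fact. It decouples one leg at a time, and changes the distinguished pair when necessary.

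\section{Group influence without exponential blow-up}\label{sec:group}

For a group $I$ and a test point $j\notin I$, let $\Inf_I(g_j)=\E[g_j(x)-g_j(x|_{I\to0})]$. The linear datamodel predicts $p\sum_{i\in I}\Theta_{ji}$. The general bound on the error of this prediction in \cite{SGBA} grows like $(1-p)^{-|I|/2}$, and that paper notes that the observed growth is far milder. Proposition~\ref{prop:grad} supplies a simple reason.

\begin{theorem}[Group influence]\label{thm:group}
Suppose the losses lie in $[0,1]$. Let $\bar m_j^2=\max\{\E m_j(x)^2,\E m_j(x|_{I\to0})^2\}$ and $\bar m^2=\frac1N\sum_{j\notin I}\bar m_j^2$. For every nonempty $I$,
\[
\bigg(\frac1N\sum_{j\notin I}\Big(\Inf_I(g_j)-p\sum_{i\in I}\Theta_{ji}\Big)^2\bigg)^{1/2}\le\frac1\sigma\bigg(\frac{|I|}{\sqrt N}+2\sqrt{|I|}\,\bar m\bigg).
\]
\end{theorem}

A small group can still act non-additively on a particular test point. Without memorization it cannot do so on many test points at once. The proof is in Appendix~\ref{app:group}.

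\section{Conclusion}

For risk minimizers with little memorization, any correlation that survives partial resampling of the training set shows up in the linear datamodels. This holds for one learner, across sampling rates, and across architectures.

The theorem does not cover everything seen in deep learning. It concerns exact minimizers and Gibbs posteriors, and losses aggregated over the pool rather than the margin of one test point. It says nothing when memorization is comparable to the variance, as one expects for interpolating networks. It guarantees a constant fraction of explained variance, not a fraction near one. Natural next steps are to find the best exponents, to decide whether the logarithm in \eqref{eq:mu} is needed, and to allow $p\to0$.

\begin{thebibliography}{99}\small
\bibitem{BKS} I.~Benjamini, G.~Kalai, O.~Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES} 90, 1999.
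\bibitem{BT} A.~Bogdanov, L.~Taschin. Estimating Euclidean distance to linearity. \emph{ITCS}, 2025.
\bibitem{Cha} S.~Chatterjee. Chaos, concentration, and multiple valleys. arXiv:0810.4221, 2008.
\bibitem{DNS} A.~De, S.~Nadimpalli, R.~Servedio. Quantitative correlation inequalities via extremal power series. \emph{Probab. Theory Related Fields} 183, 2022.
\bibitem{Eld} R.~Eldan. A simple approach to chaos for $p$-spin models. arXiv:2004.14885, 2020.
\bibitem{FZ} V.~Feldman, C.~Zhang. What neural networks memorize and why. \emph{NeurIPS}, 2020.
\bibitem{GSLJB} R.~Giordano, W.~Stephenson, R.~Liu, M.~Jordan, T.~Broderick. A Swiss army infinitesimal jackknife. \emph{AISTATS}, 2019.
\bibitem{Gunn} S.~Gunn. How to sketch a learning algorithm. arXiv:2604.07328, 2026.
\bibitem{HM} U.~Haagerup, M.~Musat. On the best constants in noncommutative Khintchine-type inequalities. \emph{J. Funct. Anal.} 250, 2007.
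\bibitem{Hu} Y.~Hu. It\^o--Wiener chaos expansion with exact residual and correlation, variance inequalities. \emph{J. Theoret. Probab.} 10, 1997.
\bibitem{IPELM} A.~Ilyas, S.~M.~Park, L.~Engstrom, G.~Leclerc, A.~Madry. Datamodels: predicting predictions from training data. \emph{ICML}, 2022.
\bibitem{KPN} A.~Karchmer, M.~Pawelczyk, S.~Neel. Efficiently verifiable proofs of data attribution. arXiv:2508.10866, 2025.
\bibitem{KK} N.~Keller, G.~Kindler. Quantitative relation between noise sensitivity and influences. \emph{Combinatorica} 33, 2013.
\bibitem{KEM} A.~Khaddaj, L.~Engstrom, A.~Madry. Small-to-large generalization: data influences models consistently across scale. \emph{ICLR}, 2025.
\bibitem{Ko} M.~Ko et al. The mirrored influence hypothesis. \emph{CVPR}, 2024.
\bibitem{KATL} P.~W.~Koh, K.-S.~Ang, H.~Teo, P.~Liang. On the accuracy of influence functions for measuring group effects. \emph{NeurIPS}, 2019.
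\bibitem{KL} P.~W.~Koh, P.~Liang. Understanding black-box predictions via influence functions. \emph{ICML}, 2017.
\bibitem{LPP} F.~Lust-Piquard, G.~Pisier. Non commutative Khintchine and Paley inequalities. \emph{Ark. Mat.} 29, 1991.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge, 2014.
\bibitem{Que} M.~Queyranne. Minimizing symmetric submodular functions. \emph{Math. Programming} 82, 1998.
\bibitem{Ran} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge, 1995.
\bibitem{SGBA} N.~Saunshi, A.~Gupta, M.~Braverman, S.~Arora. Understanding influence functions and datamodels via harmonic analysis. arXiv:2210.01072, 2022.
\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.} 8, 1958.
\bibitem{SVW} J.~Smolin, F.~Verstraete, A.~Winter. Entanglement of assistance and multipartite state distillation. \emph{Phys. Rev. A} 72, 2005.
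\bibitem{Tal} M.~Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica} 16, 1996.
\bibitem{Wat} J.~Watrous. \emph{The Theory of Quantum Information}. Cambridge, 2018.
\end{thebibliography}

\appendix
\section{Omitted proofs}

\subsection{Proofs for Section~\ref{sec:psd}}\label{app:psd}

Write $L=1+\ln N$. We first treat a single product distribution.

\begin{lemma}\label{lem:local}
Let $\E_q$ refer to the product distribution with biases $q\in[\kappa,1-\kappa]^N$. Put $\bar H=\E_qH$, $s_i^2=\Var_qv_i$ and $d_i^2=\E_qm_i^2$. For $0<\epsilon\le1/2$ and an absolute constant $C$,
\[
\|\bar H_-\|_F\le C\kappa^{-2}\big(\sqrt L\,\|d\|/\epsilon+\epsilon^2\|s\|\big).
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be the standard normal distribution function, $\tau_i=\Phi^{-1}(q_i)$, and $a_i=\Phi'(\tau_i)\ge\sqrt{2/\pi}\,\kappa$. Fix an orthogonal projection $P$ on $\R^N$. Take independent standard Gaussian vectors $\gamma,z$ and set
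\[
\tilde\gamma=\gamma-\epsilon^2P\gamma+\sqrt{2\epsilon^2-\epsilon^4}\,Pz,\qquad x_i=\mathbf 1\{\gamma_i\le\tau_i\},\qquad y_i=\mathbf 1\{\tilde\gamma_i\le\tau_i\}.
\]
The vector $\tilde\gamma$ is standard Gaussian, so $x$ and $y$ have the same law. By \eqref{eq:erm} and Proposition~\ref{prop:grad},
\begin{equation}\label{eq:couple}
0\le\sum_i\E[v_i(x)(y_i-x_i)]+\sum_i\E[m_i(x)\mathbf 1\{x_i\ne y_i\}].
\end{equation}
Fix $i$. Both $v_i(x)$ and $m_i(x)$ depend only on $\gamma_{-i}=(\gamma_j)_{j\ne i}$. Let $\beta=-\epsilon^2\sum_{j\ne i}P_{ij}\gamma_j$, which has variance $b^2\le\epsilon^4P_{ii}$.

\textbf{The first sum.} Expand $y_i=q_i-a_i\tilde\gamma_i+\cdots$ in Hermite polynomials of $\tilde\gamma_i$. The variable $\tilde\gamma_i-\beta$ is independent of $\gamma_{-i}$. Conditioning on $\gamma_{-i}$ therefore scales the norm of the degree-$k$ term by $b^k$ and keeps these terms orthogonal. Hence
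\[
\E[y_i-x_i\mid\gamma_{-i}]=-a_i\beta+\zeta,\qquad \E\zeta=0,\quad\|\zeta\|_2\le b^2.
\]
For $j\ne i$ we have $\E[v_i\gamma_j]=-a_j\E_qD_jv_i=a_j\bar H_{ij}$. So
\[
\E[v_i(y_i-x_i)]\le\epsilon^2\sum_ja_ia_jP_{ij}\bar H_{ij}+\epsilon^4P_{ii}s_i.
\]

\textbf{The second sum.} Write $\tilde\gamma_i=u\gamma_i+\xi$, where $u=1-\epsilon^2P_{ii}\ge3/4$. Here $\xi$ depends only on $(\gamma_{-i},z)$, and $\E\xi^2\le2\epsilon^2P_{ii}$. Since $|\tau|\Phi'(\tau)$ is bounded,
\[
\Pr[x_i\ne y_i\mid\gamma_{-i},z]=|\Phi(\tau_i)-\Phi((\tau_i-\xi)/u)|\le C(\epsilon^2P_{ii}+|\xi|).
\]
By Cauchy--Schwarz, the $i$th term of the second sum is at most $C\epsilon\sqrt{P_{ii}}\,d_i$.

Put $J_{ij}=a_ia_j\bar H_{ij}$. Dividing \eqref{eq:couple} by $\epsilon^2$ gives
\begin{equation}\label{eq:proj}
-\ip JP\le\epsilon^2\sum_iP_{ii}s_i+C\epsilon^{-1}\|d\|\sqrt{\tr P}.
\end{equation}
Now let $M\succeq0$ have $\|M\|_F\le1$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. Write $M=\int_0^\infty P_\lambda\,d\lambda$, where $P_\lambda$ projects onto the eigenvalues above $\lambda$. Then
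\[
\int_0^\infty\sqrt{\tr P_\lambda}\,d\lambda=\sum_n\lambda_n(\sqrt n-\sqrt{n-1})\le\sum_n\frac{\lambda_n}{\sqrt n}\le\sqrt L .
\]
Integrating \eqref{eq:proj} gives $-\ip JM\le\epsilon^2\|s\|+C\sqrt L\|d\|/\epsilon$. The supremum of the left side is the Frobenius distance from $J$ to the positive semidefinite cone. Dividing entry $(i,j)$ by $a_ia_j$ preserves that cone and enlarges distances by at most $C\kappa^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:psd}]
Rescale so that $\V=1$. Apply Lemma~\ref{lem:local} with $q_i=(1-t)p+tx_i$, so that $\bar H=T_tH(x)$ and $\kappa=(1-t)\min(p,1-p)$. Averaging these product distributions over $x\sim\B_p$ returns $\B_p$. Therefore $L\,\E\|d\|^2\le\mu$. By the law of total variance and Proposition~\ref{prop:grad}, $\E\|s\|^2\le\sum_j\Var v_j\le4$. Choose $\epsilon=\mu^{1/6}/2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}\label{app:main}

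We use four standard results.

\textbf{Khintchine.} For a finite family of matrices $Y_l$, let
\[
\|Y\|_{\mathrm{rc}}=\inf_{Y_l=U_l+W_l}\ \tr\Big(\sum_lU_lU_l^\top\Big)^{1/2}+\tr\Big(\sum_lW_l^\top W_l\Big)^{1/2}.
\]
Here and below, $\tr(M)^{1/2}$ is the trace of the matrix square root. If the $\xi_l$ are i.i.d.\ with mean zero and variance one, then
\begin{equation}\label{eq:kh}
\frac{\E|\xi_1|}{2\sqrt3}\,\|Y\|_{\mathrm{rc}}\le\E\Big\|\sum_l\xi_lY_l\Big\|_*\le\|Y\|_{\mathrm{rc}}.
\end{equation}
For random signs, the lower bound is due to \cite{LPP}, and holds with constant $1/\sqrt3$ \cite[Theorem 2.11]{HM}. Symmetrization and Jensen's inequality give the general case. The upper bound follows from concavity of $M\mapsto\tr M^{1/2}$.

\textbf{Minimax} \cite{Sion}. If a continuous $\psi(u,v)$ is convex in $u$ on a convex set and concave in $v$ on a compact convex set, then $\inf_u\sup_v\psi=\sup_v\inf_u\psi$.

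\textbf{Fidelity} \cite[Section 3.2]{Wat}. For matrices $K,K'$ with equally many rows,
\begin{equation}\label{eq:fid}
\inf_{Z\succ0}\ \tr(ZKK^\top)+\tr(Z^{-1}K'K'^\top)=2\|K^\top K'\|_* .
\end{equation}

\textbf{Two constants} \cite[Section 4.3]{Ran}. There is an absolute $\omega\in(0,1)$ with the following property. If a polynomial has modulus at most $1$ on the disc $|t|\le1/2$, and at most $\beta\le1$ on $[0,1/2]$, then it has modulus at most $\beta^\omega$ on $|t|=1/4$.

The central step is the case of three legs.

\begin{lemma}\label{lem:three}
Let $G_l,G'_l$ be real matrices of one shape. Let $G=\sum_l\gamma_lG_l$ and $G'=\sum_l\gamma'_lG'_l$, with all coefficients independent standard Gaussians. For an absolute constant $C$,
\[
\sum_l\ip{G_l}{G'_l}\le C\big(\E\|G^\top G'\|_*+\E\|GG'^\top\|_*\big).
\]
\end{lemma}

\begin{proof}
Replace each matrix $M$ by $\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$. It then suffices to treat symmetric matrices, and to prove $\sum_l\ip{G_l}{G_l'}\le C\lambda$ for every $\lambda>\E\|GG'\|_*$.

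Operations on a family $Y=(Y_l)$ act termwise, and inner products and squared Frobenius norms are summed over $l$. A \emph{state} is a positive semidefinite matrix of trace one. Define two norms, with suprema over states $S$:
\[
\mathsf N(Y)=\sup_S\E\Big\|S^{1/2}\sum_l\gamma_lY_l\Big\|_*,\qquad \mathsf n(Y)=\sup_S\tr\Big(\sum_lY_l^\top SY_l\Big)^{1/2}.
\]

\textbf{Step 1: there is $X\succ0$, whose eigenvalues are powers of two, with $\mathsf N(XG),\ \mathsf N(X^{-1}G')\le C\sqrt\lambda$.}

Consider all matrices $K=\E[GO]$, where $O=O(\gamma)$ has operator norm at most one and any number of columns. The set of the resulting matrices $KK^\top$ is bounded. It is convex, because $(\sqrt t\,O_1,\sqrt{1-t}\,O_2)$ is again a contraction. Call its closure $\mathcal K$, and define $\mathcal K'$ from $G'$. Polar decomposition gives $\E\|S^{1/2}XG\|_*=\tr(S^{1/2}XK)\le\|XK\|_F$ for one such $K$. Hence
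\[
\mathsf N(XG)^2\le\sup_{P\in\mathcal K}\tr(X^2P).
\]
By independence, $\|K^\top K'\|_*=\|\E[O^\top GG'O']\|_*\le\E\|GG'\|_*$. The function $\tr(ZP)+\tr(Z^{-1}P')$ is convex in $Z\succ0$ and linear in $(P,P')\in\mathcal K\times\mathcal K'$. By minimax and \eqref{eq:fid}, a single $Z$ makes it less than $2\lambda$ for all $(P,P')$. Take $X=Z^{1/2}$ and round its eigenvalues to powers of two. Rounding changes each norm by a factor of at most two.

\textbf{Step 2: every family splits as $Y=U+W$ with $\|U\|_F,\ \mathsf n(W)\le C\,\mathsf N(Y)$.}

Let $\mathbf U=(U_1,U_2,\dots)$ be the block row, and set
\[
\psi(U,S)=\tr(\mathbf U^\top S\mathbf U)^{1/2}+\tr\Big(\sum_l(Y_l-U_l)^\top S(Y_l-U_l)\Big)^{1/2}.
\]
This is convex in $U$ and concave in $S$. For fixed $S$, apply \eqref{eq:kh} to $S^{1/2}Y$, and project both parts of the decomposition onto the range of $S$. This shows $\inf_U\psi(U,S)\le C\,\mathsf N(Y)$. By minimax, one $U$ works for all $S$, with a slightly larger $C$. Finally, $\sup_S\tr(\mathbf U^\top S\mathbf U)^{1/2}=\|U\|_F$.

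\textbf{Step 3: any two families satisfy $|\ip W{W'^\top}|\le\mathsf n(W)\,\mathsf n(W')$.}

Let $\Lambda(S)=\sum_lW_l^\top SW_l+\epsilon I$, and define $\Lambda'$ from $W'$. Brouwer's fixed point theorem gives states with
\[
S'=\frac{\Lambda(S)^{1/2}}{\tr\Lambda(S)^{1/2}},\qquad S=\frac{\Lambda'(S')^{1/2}}{\tr\Lambda'(S')^{1/2}} .
\]
Both are invertible. By cyclicity of the trace and Cauchy--Schwarz,
\[
\Big|\sum_l\tr(W_lW'_l)\Big|\le\|S^{1/2}WS'^{-1/2}\|_F\ \|S'^{1/2}W'S^{-1/2}\|_F .
\]
The square of the first factor is at most $\tr(S'^{-1}\Lambda(S))=(\tr\Lambda(S)^{1/2})^2$, and the second factor is bounded in the same way. Let $\epsilon\to0$.

\textbf{Step 4: conclusion.}

By Steps 1 and 2, we can write
\[
Y:=XG=U+W,\qquad Y':=X^{-1}G'=U'+W',
\]
where $\|U\|_F,\|U'\|_F,\mathsf n(W),\mathsf n(W')\le\nu:=C\sqrt\lambda$. Split matrices into blocks $M_{st}$ according to the eigenspaces of $X$ with eigenvalues $2^s$ and $2^t$. Define
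\[
(\mathcal RM)_{st}=2^{t-s}M_{st}\ \text{ if }s\ge t,\qquad(\mathcal RM)_{st}=0\ \text{ otherwise}.
\]
This map contracts $\|\cdot\|_F$. Keeping only the blocks with $s-t=d$ is an average of maps $M\mapsto O_1MO_2$ with $O_1,O_2$ orthogonal: multiply block row $s$ by a random sign $e_s$ and block column $t$ by $e_{t+d}$. These maps preserve $\mathsf n$. Summing over $d\ge0$ gives $\mathsf n(\mathcal RW)\le2\nu$.

Let $Z=\mathcal RY$. Its blocks are $2^tG_{st}$ for $s\ge t$. Since $G$ is symmetric, $Z$ agrees with $Y^\top$ on these blocks. Therefore, by Step 3,
\[
\|Z\|_F^2=\ip Z{Y^\top}=\ip Z{U^\top}+\ip{\mathcal RW}{W^\top}+\ip{\mathcal RU}{Z-U^\top}\le2\nu\|Z\|_F+3\nu^2 .
\]
So $\|Z\|_F\le3\nu$. Apply the same argument to $X^{-1}$ and $G'$, and transpose. It shows that the family $Z'$ with blocks $2^{-s}G'_{st}$ for $s\ge t$, and zero elsewhere, has $\|Z'\|_F\le3\nu$.

The blocks of $Y'^\top$ are $2^{-t}G'_{st}$, so $\ip{\mathcal RU}{Y'^\top}=\ip U{Z'}$. Consequently
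\[
\sum_{s\ge t}\ip{G_{st}}{G'_{st}}=\ip Z{Y'^\top}=\ip Z{U'^\top}+\ip{\mathcal RW}{W'^\top}+\ip U{Z'}-\ip{\mathcal RU}{U'^\top}\le9\nu^2 .
\]
The same bound holds for the sum over $s>t$, by deleting the diagonal blocks from $\mathcal R$, $Z$ and $Z'$. By symmetry, the two sums add up to $\sum_l\ip{G_l}{G'_l}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
For a set $J$ of legs not containing $a$ or $b$, let $\Psi(a,b,J)=\E\|M_{ab}^\top M'_{ab}\|_*$, where now the two tensors \emph{share} their Gaussian vectors on the legs in $J$. If $|J|=r-2$, then
\[
\Psi(a,b,J)\ge|\E\tr M_{ab}^\top M'_{ab}|=|\ip A{A'}|.
\]
The theorem concerns $J=\emptyset$. So it suffices to prove, for distinct $a,b,c\notin J$, that
\begin{equation}\label{eq:step}
\Psi(a,b,J\cup\{c\})\le2\Psi(a,b,J)+C\big(\Psi(a,c,J)+\Psi(c,a,J)\big).
\end{equation}

Condition on the vectors of all legs other than $a,b,c$. This leaves two tensors with three legs. Let $Q(u,v)$ be the value of $M_{ab}^\top M'_{ab}$ when their legs $c$ are contracted with $u$ and $v$ respectively. It is bilinear. For independent standard Gaussians $\gamma,\gamma'$, put $u=(\gamma+\gamma')/\sqrt2$ and $v=(\gamma-\gamma')/\sqrt2$. These are again independent, and $Q(\gamma,\gamma)-Q(\gamma',\gamma')=Q(u,v)+Q(v,u)$. By Jensen's inequality,
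\[
\E\|Q(\gamma,\gamma)\|_*\le2\,\E\|Q(\gamma,\gamma')\|_*+\|\E Q(\gamma,\gamma)\|_* .
\]
The last term equals $\tr(O\,\E Q(\gamma,\gamma))$ for an orthogonal matrix $O$ on leg $b$. Absorb $O$ into leg $b$ of the first tensor, and let $G_l,G'_l$ be the slices of the two tensors along leg $b$. The last term is then $\sum_l\ip{G_l}{G'_l}$. By rotation invariance, $\sum_l\gamma_lG_l$ has the conditional law of $M_{ac}$, whose transpose is $M_{ca}$. Apply Lemma~\ref{lem:three} and remove the conditioning to obtain \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale so that $\V=\V'=1$, and put $\eta=\mu^{1/3}$. Define $\tilde c_k$ and $\tilde h$ like $c_k$ and $h$, with $v_j,v_j'$ in place of $g_j,g_j'$. Proposition~\ref{prop:grad} gives
\begin{equation}\label{eq:tilde}
\sum_j\Var v_j\le4,\qquad\sum_j\Var v'_j\le4,\qquad\sum_k|c_k-\tilde c_k|\le3\sqrt\mu .
\end{equation}
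Let $H_n$ be the part of $H$ of Fourier degree $n$. Differentiating Fourier expansions shows that, for $k\ge1$,
\begin{equation}\label{eq:ident}
\tilde c_k=\frac{k+1}{\sigma\sigma'}\sum_{|S|=k+1}\widehat F(S)\widehat{F'}(S)=\frac{\sigma\sigma'}k\sum_{|S|=k-1}\ip{\widehat H(S)}{\widehat{H'}(S)} .
\end{equation}
In the same way, $\|H_n\|_2\le C\sqrt{n+1}$ and $\|T_tH\|_2\le C(1-t)^{-1/2}$.

\textbf{The lower bounds.} Symmetric matrices satisfy $\ip M{M'}\ge-\|M_-\|_F\|M'\|_F-\|M\|_F\|M'_-\|_F$. For $\rho$-correlated $x,x'$ and $t\in[0,1)$, equation \eqref{eq:ident} and Theorem~\ref{thm:psd} therefore give
\[
\frac{d\tilde h}{ds}(t^2\rho)=\sigma\sigma'\,\E\ip{T_tH(x)}{T_tH'(x')}\ge-C(1-t)^{-3}\eta .
\]
Taking $t=0$ and using \eqref{eq:tilde} proves $\alpha\ge-C\eta$.

For $t\le1-\mu^{1/12}$, the derivative is at least $-C\mu^{1/12}$. The rest of $[0,\rho]$ has length at most $2\mu^{1/12}$, and there the derivative has absolute value at most $4/(1-\rho)$. With \eqref{eq:tilde}, this gives
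\[
h(\rho)\ge h(s)-C\mu^{1/12}/(1-\rho)\qquad\text{for all }s\in[0,\rho].
\]
Now use $h(s)\ge\alpha s-s^2$ with $s=\rho\max(\alpha,0)/2$. This proves the lower bound in (b).

\textbf{The Hessians nearly annihilate each other.} From here on, $x\sim\B_p$ and $x'\sim\B_{p'}$ are independent. Fix a coordinate projection $P$ and $t,t'\in[0,1/2]$. Let $Q=(T_tH(x))_+$ and $Q'=(T_{t'}H'(x'))_+$. By Theorem~\ref{thm:psd}, $\E Q$ and $\E Q'$ are within $C\eta$ of $H_0$ and $H_0'$ in Frobenius norm. So for a large enough constant $C_0$, we can define $\beta(P)>0$ by
\[
\beta(P)^2=\tr(H_0PH'_0P)+C_0\eta,\qquad\text{and then}\qquad0\le\E\tr(QPQ'P)\le\beta(P)^2\le C.
\]
H\"older's inequality for Schatten norms, with exponents $4,2,4$, gives
\[
\|QPQ'\|_*\le\|Q\|_F^{1/2}\,\|Q^{1/2}PQ'^{1/2}\|_F\,\|Q'\|_F^{1/2}.
\]
The square of the middle factor is $\tr(QPQ'P)$. Take expectations and add back the negative parts, at a cost of $C\eta$. We may assume $\beta(P)^2\ge\eta$ by enlarging $C_0$. The result is
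\[
\E\|T_tH(x)\,P\,T_{t'}H'(x')\|_*\le C\beta(P).
\]
The matrix inside is $\sum_{n,n'}t^nt'^{n'}H_n(x)PH'_{n'}(x')$. Apply any linear functional of norm one on the space normed by $\E\|\cdot\|_*$. We get a scalar polynomial bounded by $C$ for complex $|t|,|t'|\le1/2$, and by $C\beta(P)$ on $[0,1/2]^2$. The two constants theorem, applied in each variable in turn, bounds it by $C\beta(P)^{\omega^2}$ when $|t|=|t'|=1/4$. Cauchy's estimate and duality yield
\begin{equation}\label{eq:annih}
\E\|H_n(x)\,P\,H'_n(x')\|_*\le C\,16^n\beta(P)^{\omega^2}\qquad(n\ge0).
\end{equation}

\textbf{The bound on $c_k$.} Let $r=k+1$ and $n=k-1$. Color the $N$ coordinates independently and uniformly with $r$ colors. Let $I_1,\dots,I_r$ be the color classes and $P_1,\dots,P_r$ their coordinate projections. Define tensors on $I_1\times\dots\times I_r$ by
\[
A_{i_1\dots i_r}=\widehat F(\{i_1,\dots,i_r\}),\qquad A'_{i_1\dots i_r}=\widehat{F'}(\{i_1,\dots,i_r\}).
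\]
An $r$-set receives all colors with probability $r!/r^r\ge e^{-r}$. By \eqref{eq:ident},
\begin{equation}\label{eq:color}
|\tilde c_k|\le C^k\,\E_{\mathrm{col}}|\ip A{A'}| .
\end{equation}

Fix the coloring and apply Theorem~\ref{thm:tensor}. The matrix $M_{ab}^\top M'_{ab}$ is linear in each of $2n$ independent Gaussian vectors. By \eqref{eq:kh}, we may replace them one at a time by $(\phi_i(x))_{i\in I_c}$ and $(\phi'_i(x'))_{i\in I_c}$, losing a factor $C$ each time. After this replacement,
\[
M_{ab}=-\sigma^2P_a\Big[\prod_{c\ne a,b}(\mathrm{Id}-\E_c)H_n\Big]P_b,
\]
where $\E_c$ averages over the coordinates in $I_c$. Indeed, the product keeps the monomials that meet all $n$ remaining colors, and a monomial of degree $n$ meets each of them exactly once. The same formula holds for $M'_{ab}$. Each operator $\mathrm{Id}-\E_c$ increases $\E\|\cdot\|_*$ by a factor of at most two. By \eqref{eq:annih},
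\[
|\ip A{A'}|\le C^k\sum_a\E\|H_n(x)P_aH'_n(x')\|_*\le C^k\sum_a\beta(P_a)^{\omega^2}.
\]
Since $H_0$ has zero diagonal, $\E_{\mathrm{col}}\tr(H_0P_aH'_0P_a)=r^{-2}\ip{H_0}{H'_0}$. By \eqref{eq:tilde} and \eqref{eq:ident}, it follows that $\E_{\mathrm{col}}\beta(P_a)^2\le C(|\alpha|+\eta)$. Jensen's inequality and \eqref{eq:color} give $|\tilde c_k|\le C^k(|\alpha|+\eta)^{\omega^2/2}$. With \eqref{eq:tilde}, this proves (a) with exponent $\theta=\omega^2/6$.

\textbf{The upper bound in (b).} Put $\epsilon=|\alpha|+\mu$. We may assume that $\epsilon<1$, and that the constant $C_1$ in (a) is at least $2$. Let $K=\lfloor\theta\ln(1/\epsilon)/(2\ln C_1)\rfloor$. Using (a) for $k\le K$ and $\sum_k|c_k|\le1$ for the remaining terms,
\[
h(\rho)\le2C_1^K\epsilon^\theta+\rho^{K+1}\le2\epsilon^{\theta/2}+\epsilon^{(1-\rho)\theta/(2\ln C_1)}.\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:group}}\label{app:group}

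\begin{proof}[Proof of Theorem~\ref{thm:group}]
For a function $u$, let $\mathcal E(u)=\Inf_I(u)-p\sum_{i\in I}\E D_iu$. Write $g_j=v_j+e_j$, where $0\le e_j\le m_j$ by Proposition~\ref{prop:grad}. Define
\[
\Delta(x)=F(x)-F(x|_{I\to0})-\sum_{i\in I}x_iv_i(x).
\]
By \eqref{eq:erm}, $F(x)-F(x|_{I\to0})\in[0,|I|]$ and $v_i\in[0,1]$. Hence $|\Delta|\le|I|$. For $j\notin I$, the identity $D_jv_i=D_iv_j$ gives $\mathcal E(v_j)=\E D_j\Delta=\widehat\Delta(\{j\})/\sigma$. By Parseval's identity,
\[
\sum_{j\notin I}\mathcal E(v_j)^2\le|I|^2/\sigma^2 .
\]
For the other part, $|\Inf_I(e_j)|\le\bar m_j$, and Parseval's identity gives $|\sum_{i\in I}\E D_ie_j|\le\sqrt{|I|}\,\bar m_j/\sigma$. So $|\mathcal E(e_j)|\le2\sqrt{|I|}\,\bar m_j/\sigma$. The triangle inequality completes the proof.
\end{proof}

\end{document}
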